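# Heat release by logical operations on Markov jump processes with bounded reduced traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimal heat released by a Markov jump process on a finite connected network that must perform an assigned logical map with small error probability $\epsilon$. The forces are freely controlled, but the reduced traffic (the symmetric part of the rates) of every link stays between two positive bounds. The answer is given by a sliding-token puzzle on the network. If the puzzle has no solution, the error cannot be made small. Otherwise the minimal heat is $2D\ln(1/\epsilon)+O(1)$ in thermal units, however much time is allowed, where $D$ is the cost of the puzzle. Landauer's bound is attainable exactly when $D=0$. We also find the leading coefficient for conservative forces. It is at most twice as large, and exactly twice as large for nonconstant maps on fully connected networks. To perform all permutations of $k\ge3$ states at Landauer's bound, $k+2$ hidden states are necessary and sufficient.

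## 1 Introduction

A memory element of molecular size is commonly modelled as a Markov jump process whose rates are varied by an external agent. How little heat it can release depends on what the agent may vary. Muratore-Ginanneschi, Mejía-Monasterio and Peliti [1] factorized the rates into an antisymmetric force and a symmetric *reduced traffic*. They found that heat minimization degenerates when both are free, and suggested regarding the reduced traffic as a property of the device.

At fixed reduced traffic, Remlein and Seifert [2] showed that optimal forces are in general nonconservative. Van der Meer and Dechant [3] (see also [4]) proved that conservative forces lose at most a factor $4/3$. Constraints on the total activity or mobility lead instead to speed limits and Wasserstein distances [5–7]. All these works steer one probability distribution into another, a task whose entropy production vanishes if enough time is available.

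A logical gate has a harder task, since it must send each input to its own output. A NOT gate acting on a fair bit, for instance, leaves the distribution unchanged. Owen, Kolchinsky and Wolpert [8] (see also [9]) proved that one hidden state suffices to perform any map of a finite set into itself with arbitrarily small error and entropy production. Their protocols switch links off, which a lower bound on the reduced traffic forbids. Riechers, Boyd, Wimsatt and Crutchfield [10] found a dissipation growing like $\ln(1/\epsilon)$ under a different restriction, that of time-symmetric control.

We ask here what a logical operation costs when the reduced traffic is bounded above and below and the forces are arbitrary. Our main result, (7)–(8), gives upper and lower bounds that match at leading order. They are uniform in the error, the time horizon and the allowed range of the reduced traffic. The mechanism is that inputs bound for different outputs mix whenever they occupy neighbouring states. Such configurations must be crossed quickly, and the minimal heat becomes a shortest-path length in a weighted version of the sliding-token puzzle of Hearn and Demaine [11].

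In § 2 we fix the model, and in § 3 we state the result, which we prove in § 4. In § 5 we determine when Landauer's bound is attainable and how many hidden states this takes. In § 6 we treat examples, including the three-state NOT gate, for which we also find the constant term. Three arguments are deferred to appendices.

## 2 Markov jump processes with bounded reduced traffic

Let $\mathbb S$ be a connected graph with $N<\infty$ states, whose edges we call links. A *protocol* of duration $\tau<\infty$ assigns to the jump along a link from $x$ to $y$ a bounded measurable rate

$$K_{xy}(t)=G_{xy}(t)\,e^{A_{xy}(t)/2},\qquad 1\le G_{xy}(t)\le\Lambda .\tag{1}$$

Here $A$ is antisymmetric and the reduced traffic $G$ is symmetric. The lower bound fixes the unit of time, and $\Lambda=1$ corresponds to constant reduced traffic. The protocol is *conservative* if $A_{xy}(t)=E_x(t)-E_y(t)$ for some energies $E$.

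Let $m(t)$ be the law of the process $\xi_t$, and let $\phi=\sqrt m$ be its probability amplitude. The driving force and the current are

$$F_{xy}=\ln\frac{m_xK_{xy}}{m_yK_{yx}},\qquad j_{xy}=2G_{xy}\phi_x\phi_y\sinh\frac{F_{xy}}2 .\tag{2}$$

As observed in [1], the master equation $\dot m_y=\sum_x j_{xy}$ is a rotation of the amplitude:

$$\dot\phi_y=\sum_x G_{xy}\sinh\frac{F_{xy}}{2}\,\phi_x .\tag{3}$$

With $S$ the Gibbs–Shannon entropy, the mean heat released, in thermal units, is

$$Q=\int_0^\tau\sum_{x,y}m_xK_{xy}A_{xy}\,dt=\int_0^\tau\sigma\,dt+S(m(0))-S(m(\tau)),\tag{4}$$

where

$$\sigma(m,j)=\sum_{\text{links}}j_{xy}F_{xy}=\sum_{\text{links}}2j_{xy}\operatorname{arcsinh}\frac{j_{xy}}{2G_{xy}\phi_x\phi_y}\ \ge0 .\tag{5}$$

At given $m$ and $j$, the entropy production rate $\sigma$ decreases with $G$. The lower bound in (1) is therefore irrelevant when only a distribution has to be steered.

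## 3 Heat release as the cost of a logical operation

An *operation* consists of an input distribution $p$, with support $I\subset\mathbb S$, and a map $f:I\to\mathbb S$. We write $p_{\min}=\min_{i\in I}p_i$. The *error* of a protocol is $\mathrm P(\xi_\tau\ne f(\xi_0))$ for $m(0)=p$.

For $0<\epsilon<1$ and $0<T\le\infty$, let $Q_\star$ be the infimum of $Q$ over protocols with error at most $\epsilon$ and duration at most $T$. Let $Q^c_\star$ be the same infimum over conservative protocols. Landauer's bound is $Q_L=S(p)-S(f_*p)$, where $f_*p$ is the law of the intended output. Throughout, $C$ denotes constants that depend only on the network, $p$ and $f$.

### 3.1 The token puzzle

Give each input $i$ a token of mass $p_i$ and *colour* $f(i)$. A *configuration* $c=(c_i)_{i\in I}$ places the tokens on states so that different colours never share a state. A *move* passes from one configuration to another by sliding one token along a link. A *solution* is a sequence of moves from $c_i=i$ to $c_i=f(i)$.

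A move is *crowded* if, before or after it, some two tokens of different colours are neighbours. Otherwise it is *free*.

Consider a move from $x$ to $y$. Give both $x$ and $y$ the colour of the moving token, and every other occupied state the colour of its tokens. A *detour* is a simple path $x=z_0,z_1,\dots,z_\ell=y$ of coloured states in which consecutive states have different colours. Thus $\ell\ge2$, and only crowded moves can have detours. We attach two weights to each move:

| move | $w$ | $w^c$ |
|---|---|---|
| free | $0$ | $0$ |
| crowded, without detour | $1$ | $1$ |
| crowded, with shortest detour of length $\ell$ | $1$ | $\ell/(\ell-1)$ |

Put $L=\max\{0,-\ln(\Lambda\epsilon)\}$ and $L_T=\max\{0,-\ln(\Lambda T)\}$. Writing $p_e$ for the mass of the token moved by $e$, define

$$\mathcal D=\min_{\text{solutions}}\ \sum_{\text{moves }e}2p_e\max\{L_T,\,w_eL\}.\tag{6}$$

Define $\mathcal D^c$ in the same way with $w^c$ in place of $w$.

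### 3.2 The minimal heat

**Main result.** *If the puzzle has no solution, every protocol has error at least $p_{\min}/3$. Otherwise, for all $\epsilon$, $T$ and $\Lambda$,*

$$\Big(1-\frac{3\epsilon}{p_{\min}}\Big)\mathcal D-C\ \le\ Q_\star\ \le\ \mathcal D+C,\tag{7}$$

$$\Big(1-\frac{3\epsilon}{p_{\min}}\Big)\mathcal D^c-C\ \le\ Q^c_\star\ \le\ \mathcal D^c+C\ln(2+\mathcal D^c).\tag{8}$$

*If $f$ is one-to-one, the last term of (8) can be replaced by $C$.*

## 4 Optimal control of a logical operation

### 4.1 An accurate protocol solves the puzzle

Fix a protocol with error at most $\epsilon$ and duration $\tau\le T$. Run independent copies $\xi^i$ of the process, one from each input $i$, and call their laws $m^i$. This use of non-colliding copies is in the spirit of [13]. Set

$$u^i_x(t)=\mathrm P(\xi_\tau\ne f(i)\mid\xi_t=x),\qquad\epsilon_i=u^i_i(0),$$

so that $\sum_i\epsilon_i\le\epsilon/p_{\min}$. The *basin* of token $i$ at time $t$ is $\{x:u^i_x(t)\le1/3\}$. It depends only on the colour of $i$. On the basin of any other colour $u^i\ge2/3$, so basins of different colours are disjoint.

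Evaluated along $\xi^i$, the function $u^i$ is a nonnegative martingale with mean $\epsilon_i$. By Doob's maximal inequality, with probability at least $1-3\epsilon/p_{\min}$ every copy stays in its basin at all times. The basin of $i$ at time $\tau$ is $\{f(i)\}$. On this event, therefore, the jumps of the joint process $(\xi^i)_{i\in I}$ form a solution. This proves the first assertion of § 3.2.

The mean quadratic variation of the martingale is

$$\int_0^\tau\sum_{x,y}m^i_xK_{xy}\,(u^i_y-u^i_x)^2\,dt=\epsilon_i(1-\epsilon_i).$$

Let the *leak rate* $\lambda(t)$ be the sum of $m^i_xK_{xy}$ over all $i$, all $x$ in the basin of $i$, and all $y$ in basins of other colours. Each such jump changes $u^i$ by at least $1/3$, whence

$$\int_0^\tau\lambda\,dt\le\frac{9\epsilon}{p_{\min}} .\tag{9}$$

### 4.2 Lower bounds

The joint process has law $M(c)=\prod_i m^i_{c_i}$, which is positive for $t>0$. Let $e:c\to c'$ move token $i$ from $x$ to $y$. Its flux is $J_e=M(c)K_{xy}$. The reverse flux is $J_ee^{-F_e}$, where $F_e$ is the force (2) computed with $m^i$.

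The heat is linear in the initial distribution, so we apply (4) to each copy. Summing $J_e$ over all positions of the other copies gives $m^i_xK_{xy}$. Since $(1-e^{-F})F\ge(F-1)_+$ for $F\ge0$, we obtain

$$Q+\ln N\ \ge\ \sum_{\text{moves }e}p_e\int_0^\tau J_e\,(F_e-1)_+\,dt .\tag{10}$$

Let $\mathcal T_e$ be the set of times at which every token lies in its basin in both $c$ and $c'$. Then $n_e=\int_{\mathcal T_e}J_e\,dt$ is the mean number of jumps $e$ made at such times. We need three estimates on $\mathcal T_e$.

First, for every move,

$$J_ee^{-F_e/2}=G_{xy}\sqrt{M(c)M(c')}\le\Lambda .\tag{11}$$

Second, let $e$ be crowded. One of its two configurations has tokens $l,l'$ of different colours on neighbouring states $z,z'$. Since $K_{zz'}K_{z'z}\ge1$, the probability of that configuration is at most $(m^l_zK_{zz'})(m^{l'}_{z'}K_{z'z})\le\lambda^2$. Hence

$$J_ee^{-F_e/2}\le\Lambda\lambda .\tag{12}$$

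Third, let the protocol be conservative and let $e$ have a shortest detour of length $\ell$. Energy differences add along the detour, so $K_{xy}\le\Lambda\prod_{s<\ell}K_{z_sz_{s+1}}$. In $c$ the states $z_0,\dots,z_{\ell-1}$ carry distinct tokens, and for each of them the next state of the detour lies in a basin of another colour. Thus $J_e\le\Lambda\lambda^\ell$, and with (11),

$$J_ee^{-F_e/(2w^c_e)}=J_e^{1/\ell}\big(J_ee^{-F_e/2}\big)^{1-1/\ell}\le\Lambda\lambda .\tag{13}$$

We now use Jensen's inequality, as is customary for speed limits. If $\int_{\mathcal T_e}J_ee^{-F_e/(2\alpha)}dt\le Z$ with $1\le\alpha\le2$, then

$$\int_{\mathcal T_e}J_e(F_e-1)_+\,dt\ \ge\ 2\alpha\,n_e\ln\frac{n_e}{Z}-n_e .$$

By (11) we may take $\alpha=1$ and $Z=\Lambda T$. For a crowded move, (9) and (12) also allow $\alpha=w_e$ and $Z=9\Lambda\epsilon/p_{\min}$. The function $n\ln n-Cn$ is bounded below, so (10) yields

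$$Q\ \ge\ \sum_e n_e\,2p_e\max\{L_T,w_eL\}-C .$$

The sum is the expected total price, in the sense of (6), of the jumps $e$ made at times in $\mathcal T_e$. On the event of § 4.1 every jump is of this kind, because $u^i$ is continuous in time, and the total price is at least $\mathcal D$. This proves the lower bound in (7). For conservative protocols (12) and (13) allow $\alpha=w^c_e$, which proves the lower bound in (8).

### 4.3 Protocols attaining the bound

Bounded rates cannot keep a state exactly empty. We therefore work with idealized evolutions, which we call *plans*. A plan consists of finitely many consecutive stages.

In each stage a set $U$ of states is coloured. A link inside $U$ is *pure* if its ends have the same colour, and *mixed* otherwise. The reduced traffic is constant in time, obeys (1), and equals $1$ on mixed links. The distribution $m(t)$ vanishes outside $U$ and is positive on $U$, except possibly at the ends of the stage. It evolves by a continuous current $j$ that flows only on pure links.

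Over the whole plan, $m$ passes continuously from $p$ to $f_*p$. States of positive mass keep their colour from one stage to the next. Initially each input $i$ has colour $f(i)$, and finally each output $b$ has colour $b$. We require $\Sigma_0=\int\sigma(m,j)\,dt$ to be finite.

Appendix A proves two facts. First, there are protocols with the duration of the plan such that, up to arbitrarily small additive terms,

$$Q\le Q_L+\Sigma_0,\qquad\text{error}\le\int\sum_{\text{mixed}}2\phi_x\phi_y\,dt .\tag{14}$$

Second, suppose that in each stage with mixed links there is a potential $V$ on $U$ with $F_{xy}=V_x-V_y$ on pure links. Then there are conservative protocols such that, in the same sense,

$$Q\le Q_L+\min\Big\{2\Sigma_0,\ \Sigma_0+C\!\int\!\|\dot m\|_1dt\Big\},\qquad\text{error}\le C\!\int\sum_{\text{mixed}}e^{|V_x-V_y|/2}\,dt .\tag{15}$$

Take an optimal solution in (6) that repeats no configuration, so that it has at most $C$ moves. We assign one stage to each move $e$, say from $x$ to $y$. The set $U$ consists of the states occupied before or after the move, coloured as in § 3.1. It has mixed links only if $e$ is crowded. We set $G=\Lambda$ on the link $xy$ and $G=1$ elsewhere.

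A configuration has the *nominal* amplitude $\phi_z=(\sum_{i:c_i=z}p_i)^{1/2}$. Write $(\phi_x,\phi_y)=\rho(\cos\theta,\sin\theta)$. The move increases $\theta$ to a value $\theta_+\le\pi/2$ and changes nothing else. By (3), the constant force $F_{xy}=2a$, with no force on the other links, performs this rotation at angular velocity $\omega=\Lambda\sinh a$. It produces entropy $2ap_e$. We choose

$$a=\max\{L_T,w_eL\}+2\mu,\qquad\mu\ge1 .\tag{16}$$

Every stage lasts at most $Ce^{-a}/\Lambda\le Ce^{-2\mu}T$. A crowded stage also lasts at most $Ce^{-2\mu}\epsilon$. For a large enough constant $\mu$, (14) gives an admissible protocol with $Q\le\mathcal D+C$. This completes the proof of (7).

### 4.4 Conservative protocols

Start from a solution that is optimal for $\mathcal D^c$, and use $w^c$ in (16). Free moves are performed as before. For a crowded move, assign lengths to the links inside $U$:

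- $a$ to the link $xy$;
- $a-\mu$ to the other pure links;
- $b=a-L-\mu\ge\mu$ to the mixed links.

Every simple path from $x$ to $y$ in $U$ has length at least $a$. Indeed, a path of mixed links is a detour, so its length is at least $\ell b$, and $\ell b\ge a$ because $a\ge w^c_e(L+\mu)$. Any remaining path other than the link $xy$ contains a pure link and one more link, so its length is at least $(a-\mu)+\mu$.

Consequently $V_z=-2\min\{a,\operatorname{dist}(x,z)\}$ satisfies $V_x-V_y=2a$, and it changes across each link by at most twice the length of that link. We drive the pure links with the differences of $V$, and end each stage when $\theta$ reaches $\theta_+$.

The generator in (3) is now the previous rotation plus a perturbation of norm at most $Ce^{-\mu}\omega$. Suppose that a stage starts within $Ce^{-\mu}$ of the nominal amplitude and with the nominal support. For $\mu$ large, $\dot\theta=\omega(1+O(e^{-\mu}))$, while $\rho$ and the other amplitudes change at rate $O(e^{-\mu}\omega)$. The stage therefore lasts at most $\pi/\omega$, during which $\rho$ and the other amplitudes on $U$ stay positive. It ends within $Ce^{-\mu}$ of the nominal amplitude and, since $\theta=\theta_+$, with the nominal support.

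By induction this holds for all stages. The mass of each colour is conserved, so the final distribution is exactly $f_*p$, and we have a plan.

In each stage the link $xy$ carries mass $p_e+O(e^{-\mu})$, the other links carry $O(e^{-\mu})$, and no force exceeds $2a$. In (15), a crowded stage contributes at most $Ce^b/\omega\le Ce^{-\mu}\epsilon$ to the error. For all $\mu$ above a constant we thus get

$$Q^c_\star\le\mathcal D^c+C\mu+Ce^{-\mu}\mathcal D^c .$$

The choice $\mu=C+\ln(1+\mathcal D^c)$ proves (8). If $f$ is one-to-one, $xy$ is the only pure link. The perturbation and the last term are then absent, and $\mu$ may be kept constant.

## 5 Quasi-static limit

### 5.1 Landauer's bound

Suppose that the puzzle has a solution, and put

$$D=\min_{\text{solutions}}\sum_e p_ew_e,\qquad D^c=\min_{\text{solutions}}\sum_e p_ew_e^c .$$

Then $D\le D^c\le2D$. Fix $\Lambda$ and $T$, possibly $T=\infty$. As $\epsilon\to0$, (7) and (8) give

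$$Q_\star=2D\ln\frac1\epsilon+O(1),\qquad Q^c_\star=2D^c\ln\frac1\epsilon+O\Big(\ln\ln\frac1\epsilon\Big).\tag{17}$$

If $D>0$, no amount of time removes the divergence.

If $D=0$, take a solution with $n$ free moves. For finite $T$, run the rotations of § 4.3 with $a=n\pi/(2\Lambda T)$. This plan lasts at most $T$ and has no mixed links, so (15) gives, for every $\epsilon$,

$$Q_\star\le Q^c_\star\le Q_L+\frac{C}{\Lambda T}.$$

By (4), $Q_\star\ge Q_L-o(1)$ as $\epsilon\to0$. Thus *an arbitrarily accurate operation can approach Landauer's bound if and only if its puzzle can be solved by free moves, and conservative forces then suffice.*

### 5.2 Hidden states

*For $k\ge3$, the smallest network on which all permutations of some set $I$ of $k$ states have $D=0$ has $2k+2$ states.*

For the construction, take $k+1$ mutually linked hubs and attach one leaf to each. Let $I$ consist of $k$ of the leaves. While the other tokens rest on leaves, a token can travel by three free moves to any leaf that holds no other colour. The spare-state procedure of § 6.1 then performs every map $I\to I$ with $D=0$. Appendix B proves that no smaller network suffices.

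Bounded reduced traffic therefore raises the number of hidden states needed for dissipationless computation from one [8] to $k+2$.

### 5.3 Complexity

*Given a network and a map $f$, deciding whether the puzzle can be solved by free moves is PSPACE-complete.* Membership in PSPACE follows by guessing the moves and applying Savitch's theorem.

For hardness we use the result of [11] in the form given in [12]. It is PSPACE-complete to decide whether one independent set can be turned into another by sliding unlabelled tokens through independent sets. This remains true when the vertices are partitioned into edges and triangles, each containing exactly one vertex of either set.

In such an instance no token can leave its block, so the blocks determine a one-to-one map $f$. The permitted slides are exactly the free moves. If the graph is disconnected, add a state linked to all the others, which no free move can use.

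## 6 Examples: fully connected networks, rings and the three-state system

### 6.1 Fully connected networks

The uniform reduced traffic singled out in [1] links every pair of states. Let $f$ be nonconstant. Then every move is crowded and has a detour of length two, so $D^c=2D$. If moreover some state lies outside $I\cup f(I)$, then

$$D=\sum_{i:\,f(i)\ne i}p_i+\sum_\gamma\min_{i\in\gamma}p_i,\tag{18}$$

where $\gamma$ runs over the cycles of $f$ of length at least two.

Indeed, the first token of a cycle to move finds its destination occupied by another colour, so it must move at least twice. Conversely, for each cycle, park its lightest token on the spare state, advance the others in turn, and deliver the parked token. Each remaining token with $f(i)\ne i$ then moves once, after the token that started at $f(i)$, if any, has been delivered.

When $D>0$, conservative forces thus cost asymptotically twice the optimum. This exceeds the factor $4/3$ of [3], whose conservative protocol reproduces the distribution but need not preserve the relation between input and output.

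### 6.2 A NOT gate on a ring

Store a fair bit in two states at distance two on a ring. These states are not neighbours, so by (14) the bit can be held for any length of time with arbitrarily small error and heat.

On a ring of four states every move is crowded, no move has a detour, and exchanging the tokens takes four moves. Both $Q_\star$ and $Q_\star^c$ equal $4\ln(1/\epsilon)+O(1)$, even for $T=\infty$. On a ring of five or more states the tokens can follow each other round without becoming neighbours, and the same gate has $D=0$.

### 6.3 The three-state NOT gate

Take three mutually linked states with $G\equiv1$. Let $p=(\frac12,\frac12,0)$, and let $f$ exchange the two inputs. Appendix C shows that, for fixed $T\le\infty$ and $\epsilon\to0$,

$$Q_\star=3\ln\frac3\epsilon+\frac32+\frac{3\pi}4+o(1),\qquad Q^c_\star=6\ln\frac3\epsilon+3+o(1).\tag{19}$$

## 7 Conclusions

When links cannot be switched off, the heat needed for an accurate logical operation depends on the layout of the network. Among operations that can be made arbitrarily accurate there are only two cases. Either Landauer's bound is attainable, or the heat diverges logarithmically in the error, with the coefficients (17). Control of the barriers helps at leading order only through the products $\Lambda\epsilon$ and $\Lambda T$.

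Our constants depend on the network and on the operation, so the estimates do not describe limits of growing size. We have also not determined whether the logarithmic remainder in (8) is necessary for maps that are not one-to-one.

## Appendices

### A From plans to protocols

Given a plan with $n$ stages, put $m^\eta=(1-\eta)m+\eta/N$ and $\phi^\eta=\sqrt{m^\eta}$. Let $j^\eta$ be a bounded current with the same divergence as $(1-\eta)j$. Solving (2) for $F$, and then for $A$, gives a protocol under which $m^\eta$ obeys the master equation.

The heat is linear in the initial distribution, and by (4) it is nonnegative for the uniform one. The heat $Q$ released from $p$ therefore satisfies

$$(1-\eta)Q\le\int\sigma(m^\eta,j^\eta)\,dt+Q_L+o(1)\qquad(\eta\to0).$$

An input reaches its output if it jumps only along pure links and sits on a state with $m>0$ at the end of every stage. Jumps cross a link at mean rate $2G\phi^\eta_x\phi^\eta_y\cosh(F/2)\le|j^\eta_{xy}|+2G\phi^\eta_x\phi^\eta_y$. Hence

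$$(1-\eta)\,\text{error}\le n\eta+\int\sum_{\text{not pure}}\big(|j^\eta_{xy}|+2G_{xy}\phi^\eta_x\phi^\eta_y\big)\,dt .\tag{20}$$

For $j^\eta=(1-\eta)j$ we have $\sigma(m^\eta,j^\eta)\le\sigma(m,j)$. Letting $\eta\to0$ proves (14).

For (15) we follow [3,4] and let $j^\eta$ minimize, at the prescribed divergence, the strictly convex function

$$\Psi(j)=\sum_{\text{links}}\int_0^{j_{xy}}2\operatorname{arcsinh}\frac{s}{2G_{xy}\phi^\eta_x\phi^\eta_y}\,ds .$$

The forces of the minimizer are differences of Lagrange multipliers, so the protocol is conservative. Monotonicity and concavity of $\operatorname{arcsinh}$ on $[0,\infty)$, together with $s\operatorname{arcsinh}'(s)\le1$, give

$$\Psi\le\sigma(m^\eta,\cdot)\le\min\Big\{2\Psi,\ \Psi+2\sum_{\text{links}}|j_{xy}|\Big\}.$$

Call a current *downhill* if on every link it has the sign of the drop of some potential. On each link a downhill current is at most half the $\ell^1$ norm of its divergence, as one sees by summing the divergence over a superlevel set of the potential. In particular $|j^\eta_{xy}|\le\|\dot m\|_1$. Since $\Psi(j^\eta)\le\Psi((1-\eta)j)\le\sigma(m,j)$, the heat estimate in (15) follows.

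On a link not contained in $U$ we have $\phi^\eta_x\phi^\eta_y\le\sqrt\eta$. The bound $\sigma(m^\eta,j^\eta)\le2\sigma(m,j)$ then forces $j^\eta_{xy}\to0$ at almost every time.

In a stage with mixed links, let $j'$ and $j'^\eta$ be the currents that $V$ generates on all links inside $U$, with amplitudes $\phi$ and $\phi^\eta$ respectively. On the subnetwork $U$ the current $j^\eta-j'^\eta$ is downhill for the difference of the two potentials. Its divergence tends to that of $j-j'$, which has norm at most $2\sum_{\text{mixed}}|j'|$. On each mixed link, therefore, $\limsup|j^\eta|\le2\sum_{\text{mixed}}|j'|$. The integrand in (20) is bounded uniformly in $\eta$, and the reverse Fatou lemma completes the proof of (15).

### B The smallest network

Let $f$ be a permutation of $I$ without fixed points, and fix a solution by free moves. All its configurations are independent sets of size $k$.

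Number the tokens in the order of their first moves, and let token $s$ first move from $x_s$ to $h_s$. Then $h_s\notin I$, and $h_s$ is not linked to $x_{s'}$ for $s'>s$. The links $x_sh_s$ therefore form a matching, and $N\ge2k$.

We use the following remark. Suppose that the states are partitioned into blocks, and that upper bounds on the numbers of tokens in the blocks add up to $k$. Then no token ever changes block. *No block can be a link*, with bound one, since its token would be a fixed point of $f$. This excludes $N=2k$.

Let $N=2k+1$. We grow an alternating tree, as in [14]. Its root is the unmatched state, which we call even. While some even state has a neighbour outside the tree, we add that neighbour as an odd state and its matching partner as an even state. The final tree has $r\ge1$ odd and $r+1$ even states, and every odd state has two tree neighbours.

Suppose that no two even states are linked, so that all their neighbours are odd. Any $r'\ge1$ odd states have at least $r'+1$ even neighbours. The tree can thus hold $r+1$ tokens only if they fill its even states. These tokens would then have no free move, forwards or backwards along the solution, and would be fixed points. So the tree always holds at most $r$ tokens. The other states are matched among themselves, and by the remark there are none.

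Now take an even leaf $x$, its tree neighbour $y$, and the other tree neighbour $x'$ of $y$. If $x$ and $y$ are both empty, the same count shows that the tokens fill the other even states. The only free move is then from $x'$ to $y$. Mark the token on $\{x,y\}$ if there is one, and otherwise the token on $x'$. Free moves preserve the mark, and its position depends only on the occupied set. The marked token is therefore a fixed point, a contradiction.

Hence two even states are linked. Their link closes an odd cycle with the tree. The state of this cycle nearest to the root is even, since odd states have only one child. Shifting the matching along the path from the root to that state partitions the network into the cycle and links. By the remark, the cycle contains all $2k+1$ states.

Every free move of $k$ differently coloured tokens must follow this cycle. Otherwise its two ends and the other $k-1$ tokens would give $k+1$ pairwise nonconsecutive states on the cycle. Free moves thus preserve the cyclic order of the tokens, and for $k\ge3$ they cannot realize a transposition. This proves $N\ge2k+2$.

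### C Evaluation of the constants (19)

Put $g(q)=\sqrt q+\sqrt{1-q}$, so that $\int_0^1\ln g\,dq=\pi/4-1/2$. For arbitrary forces let $\alpha=1$ and $v=3g(q)/\epsilon$. For conservative forces let $\alpha=2$ and $v=(3/\epsilon)^2$. Both formulas (19) then state that the minimal heat is

$$3\Big(1+\int_0^1\ln v\,dq\Big)+o(1).\tag{21}$$

*Upper bound.* Use the three moves of § 6.1. In each of them let $(m_x,m_y,m_z)=\frac12(q,1-q,1)$ with $\dot q=-v$. The plan lasts $O(\epsilon)$, and

$$\Sigma_0=3\int_0^1\operatorname{arcsinh}\frac{v}{2\sqrt{q(1-q)}}\,dq$$

equals (21). For $\alpha=1$ the error bound in (14) is $3\int_0^1(g/v)\,dq=\epsilon$.

For $\alpha=2$, the conservative current of Appendix A diverts a part $\gamma\ge0$ through $z$. This lowers $F_{xy}$, and hence $\sigma=(1-\eta)vF_{xy}/2$. Since $K_{xz}K_{zy}=K_{xy}$,

$$\gamma^2\le m^\eta_xK_{xz}\,m^\eta_zK_{zy}=m^\eta_z\,m^\eta_xK_{xy}\le\tfrac12\big(\tfrac v2+1\big).$$

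By (20), the error as $\eta\to0$ is at most $3/\sqrt v+O(1/v)=\epsilon+O(\epsilon^2)$. In both cases, running the plan with $\epsilon-\epsilon^{3/2}$ in place of $\epsilon$ gives the upper bound.

*Lower bound.* Let $d=m^0-m^1$ be the difference of the laws started from the two inputs, and let $r=\frac12\|d\|_1$. The function $r$ decreases from $1$ to a value at least $1-2\epsilon$. The point $d/r$ moves on the hexagon with vertices $\delta_x-\delta_y$, from one vertex to within $O(\epsilon)$ of the opposite one.

Let $s(t)$ be its signed displacement along the perimeter, with sides of unit length, oriented so that $s(\tau)\ge3-O(\epsilon)$. With $q=1+\lfloor s\rfloor-s$, and with the states labelled according to the current side,

$$d=\pm r\,\big(q\,\delta_x+(1-q)\delta_y-\delta_z\big).$$

Put $J=qK_{xy}$. The master equation gives, almost everywhere,

$$\kappa:=-\frac{\dot r}{r}=qK_{xz}+K_{zx}+(1-q)K_{yz}+K_{zy},\qquad\dot s\le J+\kappa .$$

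Thus $\int\kappa\,dt\le2\epsilon+O(\epsilon^2)$. The arithmetic–geometric mean inequality gives $\kappa\ge2g\ge2$, so that $\tau=O(\epsilon)$. For conservative forces it also gives $\kappa\ge qK_{xz}+K_{zy}\ge2\sqrt J$.

Since $A=2\ln K$, $K\ln K\ge-1$ and $2m_x\ge rq$, formula (4) yields

$$Q\ge(1-2\epsilon)\int J\ln\frac Jq\,dt-O(\epsilon).$$

Apply $\ln u\ge\alpha(1-u^{-1/\alpha})$ to $u=J/v$, and use the lower bounds on $\kappa$. In both cases

$$J\ln\frac Jq\ \ge\ J\,W(q)-\frac{3\alpha}{2\epsilon}\,\kappa,\qquad W(q)=\alpha+\ln\frac{v}{\max\{q,\epsilon\}} .$$

Here $0\le W=O(\ln(1/\epsilon))$, so $J\ge\dot s-\kappa$ implies $\int JW\,dt\ge3\int_0^1W\,dq-o(1)$. The term subtracted integrates to at most $3\alpha+o(1)$. What remains is (21).
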